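# Limits of Multi-criteria Approximation for Influence Maximization with Exact Probabilistic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxProbInf problem asks for $k$ seeds that maximize the number of nodes influenced with probability at least $\delta$. The algorithm of Khan, Pandurangan, Pham, Vullikanti and Zhang relaxes the budget, the influence and the probability. We determine, up to constant factors and under complexity assumptions, what is achievable when the probability is not relaxed. Our results are for the Independent Cascade model with unit costs and any fixed rational $\delta\in(0,1)$.

Unless NP $\subseteq$ BPP, no polynomial-time algorithm with $ck\ln n$ seeds, where $c<1/3$, comes within a factor $n^{1-3c-\epsilon}$ of the optimum. Under randomized Gap-ETH, none achieves a $1-1/e+\epsilon$ fraction of the optimum, even with $kn^{o(1)}$ seeds. Conversely, we give a randomized polynomial-time algorithm that achieves $1/6$ of the optimum with $O(k\log n)$ seeds and no loss in probability.

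## 1 Introduction

In the Independent Cascade (IC) model [10], a seed set $S$ activates a random number $I(S)$ of the $n$ nodes of a network. For the expectation $E[I(S)]$, the limits of efficient approximation are well understood. The best ratio with $k$ seeds is $1-1/e$ [10, 7]. This barrier disappears with a few extra seeds, since $k\ln(1/\epsilon)$ greedy steps give the ratio $1-\epsilon$.

Khan et al. [11] replaced the expectation by the quantile $M_\delta(I(S))$, the largest influence attained with probability at least $\delta$. They called the resulting problem MaxProbInf. Their algorithm uses $O(k\log n)$ seeds and guarantees, at probability $\delta$, roughly a $\delta$ fraction of the optimum for probability $2\delta$. Their lower bound is $1-1/e$ and holds when no extra seeds are allowed.

We ask how far this guarantee can be improved for a user who needs the probability $\delta$ as stated. Throughout, $\delta\in(0,1)$ is a fixed rational and every node can be seeded at unit cost. We prove the following.

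1. **The logarithmic budget is necessary.** For $c<1/3$, with $ck\ln n$ seeds, the problem cannot be approximated within $n^{1-3c-\epsilon}$ in polynomial time unless NP $\subseteq$ BPP (Theorem 3.1).

2. **Extra seeds do not remove the $1-1/e$ barrier.** Under randomized Gap-ETH, the barrier persists with $f(k)n^{o(1)}$ seeds, for every function $f$ (Theorem 3.2). In our construction, the required probability limits how many rare cascades may occur together. This limit acts as a second budget, and extra seeds do not enlarge it.

3. **Both bounds are tight up to constants.** A randomized polynomial-time algorithm with $O(k\log n)$ seeds achieves $1/6$ of the optimum at the same probability $\delta$ (Theorem 4.1).

The difficulty in the third result is that the optimum may owe a tiny part of its probability to many seeds acting together in rare outcomes. A greedy algorithm cannot see this. We show that such cooperation can be transferred to much more likely outcomes. There it either offers a greedy step or has already produced enough cascades of intermediate size to make up the missing probability.

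### 1.1 Related Work

Maehara [13] proved that the conditional value at risk of a stochastic submodular function is inapproximable. Ohsaka and Yoshida [15] avoid this by optimizing over portfolios of seed sets. He and Kempe [8] showed that maximizing the worst of several influence functions is polynomially hard below a logarithmic budget. Theorem 3.1 has the same shape, but concerns a single IC network.

Zhang et al. [17] minimize the number of seeds needed to meet both an influence target and a probability exactly. Their guarantee has an additive error controlled by a concentration assumption. That problem contains Set Cover, but the reduction gives no logarithmic bound once a constant factor of the influence may be lost. Simpson et al. [16] prove #P-hardness and strong inapproximability for influence tail problems. We know of no earlier lower bound for MaxProbInf that allows both a growing budget factor and a constant loss of influence.

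The closest work is [11]. We use its truncated objective, which comes from Krause et al. [12], as one of three kinds of potential. Our lower bounds use the classical gap in component sizes of barely supercritical random graphs [3, 9]. The upper bound uses two ideas from percolation: disjoint occurrence [1], and generating a conditioned configuration from uniform variables along a decision tree [6]. We prove the forms that we need.

## 2 Preliminaries

### 2.1 Model and Problem Definition

Let $G=(V,E)$ be a simple directed graph with $n$ nodes. In the *live-edge graph* $\omega$, each edge $e$ is present independently with probability $p_e$. Let $R(S)=R_\omega(S)$ be the set reachable from $S$ in $\omega$, and let $I(S)=|R(S)|$. For $1\le k\le n$, define
$$M_\delta(I(S))=\max\{a:\Pr[I(S)\ge a]\ge\delta\},\qquad \mathrm{OPT}=\max_{|S|\le k}M_\delta(I(S)).$$
A *$(\beta,\gamma)$-approximation* always returns at most $\beta k$ seeds, and satisfies $M_\delta(I(S))\ge\gamma\,\mathrm{OPT}$ with probability at least $2/3$. Our lower bounds hold even if this is required only for large $n$.

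We write $S+v$ for $S\cup\{v\}$, and $E[X;\mathcal A]$ for $E[X\mathbf 1_{\mathcal A}]$. Hidden constants may depend on $\delta$.

Let $I_A(Q)$ be the number of nodes reached from $Q\setminus A$ in the network $G-A$. It is nonincreasing in $A$. We often use the following fact. Suppose that we explore the cascades of some seeds completely and find the reached set $A$. Then the edges of $G-A$ are still unexamined, and a further seed set $Q$ adds exactly $I_A(Q)$ nodes.

### 2.2 Comparison with a Relaxed Probability

Suppose that $|S^*|\le k$ and $\Pr[I(S^*)\ge\lambda]\ge\delta$. The function
$$C(S)=E[\min\{I(S),\lambda\}]/\lambda$$
is monotone and submodular. Hence
$$\max_v\,[C(S+v)-C(S)]\le\epsilon/k\quad\Longrightarrow\quad C(S\cup S^*)-C(S)\le\epsilon. \tag{2.1}$$
Greedy selection reaches such a set within $k/\epsilon$ steps. Markov's inequality then gives $\Pr[I(S)\ge(1-\sqrt\epsilon)\lambda]\ge\delta-\sqrt\epsilon$.

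Thus $O(k)$ seeds give nearly optimal influence if any constant amount of probability may be lost. Both of our lower bounds come from the last $o(1)$ of the probability.

### 2.3 Two Tools

The first lemma says that one more seed always helps noticeably while the outcome is uncertain.

**Lemma 2.1.** *For every nondecreasing $g$ with values in $[0,1]$ and every $S$, some node $v$ satisfies*
$$E[g(I(S+v))-g(I(S))]\ge \mathrm{Var}[g(I(S))]/n^2.$$

*Proof.* See Appendix A. ∎

**Lemma 2.2.** *Consider a procedure that queries edges adaptively, and an increasing (respectively, decreasing) event $\mathcal A$ of positive probability that is determined by the answers. One can couple a live-edge graph $\omega$ with a graph $\tilde\omega$ so that:*

1. *$\tilde\omega$ is distributed as a live-edge graph conditioned on $\mathcal A$;*
2. *$\tilde\omega\supseteq\omega$ (respectively, $\tilde\omega\subseteq\omega$);*
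3. *the two graphs agree on the edges not queried in the run on $\tilde\omega$. Given the queried edges and their states in both graphs, the other edges are independent with their original probabilities.*

*Proof.* See Appendix B. ∎

## 3 Hardness with Extra Seeds

### 3.1 An outbreak that no single seed can secure

A reduction cannot place a large reward behind one node, because that node can be seeded. We use the following gadget instead.

Let $H(L,\epsilon)$ be the complete digraph on $L\ge2$ nodes with edge probability $p=(1+\epsilon)/L$. Put
$$\xi=60\epsilon^{-2}\ln L,\qquad \Lambda=\epsilon L/4.$$
Let $T_s$ be the influence of $s$ of its nodes. The gadget *ignites* if at least $\Lambda$ of its nodes are reached. The ignition probability $\pi(s)=\Pr[T_s\ge\Lambda]$ is nondecreasing, with $\pi(0)=0$ and $\pi(L)=1$.

**Lemma 3.1.** *Let $\epsilon\le1/10$ be a positive rational, and suppose that $2\xi\le\Lambda$. Then:*

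(a) *$\Pr[\xi\le T_s<\Lambda]\le L^{-4}$ for all $s$;*

(b) *$\pi(s+j)\le\pi(s)+7\epsilon j$ whenever $s+j\le L$;*

(c) *$\pi(s+1)-\pi(s)\ge\pi(s)(1-\pi(s))/L^2$ for $s<L$;*

(d) *$\pi$ can be computed exactly in time polynomial in $L$ and the bit length of $\epsilon$.*

*Proof.* The hypotheses give $L\ge\epsilon^{-3}$ and $p\le\epsilon$. If $Y$ is binomial with mean $\mu\ge(1+\epsilon/2)t$, the Chernoff bound gives
$$\Pr[Y\le t]\le e^{-(\mu-t)^2/(2\mu)}\le e^{-\epsilon^2t/12}. \tag{3.1}$$

(a) Process one reached node per round. In each round, every node makes an independent trial with success probability $p$, and is reached if it succeeds. If $T_s=t$, then at most $t$ nodes have a success in their first $t$ trials. For $t<\Lambda$, the number of such nodes is binomial with mean
$$L(1-(1-p)^t)\ge Lpt(1-pt/2)\ge(1+\epsilon)(1-\epsilon/4)t\ge(1+\epsilon/2)t.$$
By (3.1), each of the at most $L$ values $t\in[\xi,\Lambda)$ has probability at most $L^{-5}$.

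(b) Let $j\ge1$. The variable $T_j$ is dominated by the total progeny of a branching process with $j$ ancestors and $\mathrm{Bin}(L,p)$ offspring. The survival probability $\sigma$ of one ancestor satisfies $1-\sigma=(1-p\sigma)^L$. Taking logarithms gives $\sigma+\sigma^2/2\le(1+\epsilon)\sigma/(1-p)$, so $\sigma\le5\epsilon$.

A total progeny of exactly $t$ requires a $\mathrm{Bin}(tL,p)$ variable to be at most $t$. By (3.1), the finite values $t\ge\xi$ have total probability at most $24\epsilon^{-2}L^{-5}\le\epsilon$. Hence $\Pr[T_j\ge\xi]\le6\epsilon j$.

If $s+j$ nodes ignite the gadget, then the first $s$ or the last $j$ of them reach at least $\xi$ nodes. Together with (a), this gives $\pi(s+j)\le\pi(s)+L^{-4}+6\epsilon j$.

(c) This follows from Lemma 2.1 and symmetry.

(d) The numbers of processed and reached nodes form a Markov chain with $O(L^2)$ states and binomial transitions. It ends within $L$ steps, so dynamic programming applies. ∎

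### 3.2 A logarithmic number of seeds is necessary

We use the theorem of Dinur and Steurer [5]: for every fixed $\rho<1$, it is NP-hard to approximate Set Cover within $\rho\ln N$ on instances of size $N$. Such an instance has at most $N$ elements and at most $N$ sets.

**Theorem 3.1.** *Fix a rational $\delta\in(0,1)$, a constant $c\in(0,1/3)$, and $\alpha\in(0,1-3c)$. Unless NP $\subseteq$ BPP, MaxProbInf has no polynomial-time $(c\ln n,\ n^{-\alpha})$-approximation.*

*Proof.* Choose a rational $b$ with $3/(1-\alpha)<b<1/c$. Take a Set Cover instance of large size $N$, and let $H=H(L,\epsilon)$ with
$$L=\lceil N^b\rceil,\qquad \epsilon=\delta/(10N).$$
Then $\xi=\Theta(N^2\log N)$ and $\Lambda=\Theta(N^{b-1})$, so Lemma 3.1 applies. Compute the least $s^*$ with $\pi(s^*)\ge\delta$. Part (b) gives $s^*\ge N$.

Mark $s^*$ nodes of $H$, and identify the elements with distinct marked nodes. For each set, add a node with edges of probability 1 to its elements. Add one more node $z$ with edges of probability 1 to the remaining marked nodes. The network has $n\le L+N+1$ nodes.

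Let $k=k_0+1$, where $k_0$ is the minimum size of a cover. The reduction tries all values of $k_0$. Seeding $z$ and a minimum cover activates every marked node, so $\mathrm{OPT}\ge\Lambda$.

Suppose that the algorithm succeeds and returns $S$. Since $b(1-\alpha)-1>2$,
$$M_\delta(I(S))\ge n^{-\alpha}\Lambda\ge\xi+N+1.$$
Let $s$ count the nodes of $H$ that are seeds or are out-neighbors of seeds outside $H$. Then $\Pr[T_s\ge\xi]\ge\delta$, and part (a) gives $\pi(s)\ge\delta-L^{-4}$.

If $s\le s^*-2$, then $\pi(s)<\delta$, and part (c) gives
$$\pi(s+1)\ge\delta-L^{-4}+\frac{\delta(1-\delta)}{2L^2}>\delta.$$
This contradicts the choice of $s^*$. Hence $s\ge s^*-1$.

It follows that the sets in $S$ leave at most $|S\cap H|+1$ elements uncovered. Adding one set for each of them gives a cover of size at most
$$|S|+1\le(cb+o(1))(k_0+1)\ln N.$$
We may assume that $k_0$ exceeds any given constant, since otherwise exhaustive search finds a minimum cover. As $cb<1$, this contradicts [5] unless NP $\subseteq$ BPP. ∎

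### 3.3 Extra seeds do not give more than $1-1/e$

Randomized Gap-ETH asserts that, for some $\epsilon>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those that are not $(1-\epsilon)$-satisfiable.

We use the following consequence, from [4] and [14, Corollary 2]. For every $\alpha>0$ and every function $g$, no algorithm with running time $g(\ell)N^{O(1)}$ approximates Max $\ell$-Coverage on instances of size $N$ within $1-1/e+\alpha$. This holds even under the promise that some $\ell$ sets cover the universe.

**Theorem 3.2.** *Fix a rational $\delta\in(0,1)$, a constant $\alpha>0$, and any function $f$. Under randomized Gap-ETH, MaxProbInf has no $(f(k)n^{o(1)},\ 1-1/e+\alpha)$-approximation with running time $f(k)n^{O(1)}$.*

*Proof.* Take sets $A_1,\dots,A_m$ in a universe $A_0$, some $\ell$ of which cover $A_0$. We may assume that the instance size $N\ge m+|A_0|$ is large. Put $k=\ell+1$ and
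$$B=\lceil N^{1/\ell^2}\rceil,\qquad q=\frac{\delta(1-\delta)}{4(2B)^{\ell+1}},\qquad \eta=\frac{(1-\delta)q^\ell}{2},\qquad \epsilon=\frac1{\lceil100BN/\eta\rceil},\qquad L=\epsilon^{-12}.$$
Then $\xi\le\epsilon^{-3}$ and $\Lambda=\epsilon^{-11}/4$, so Lemma 3.1 applies.

*Construction.* For $i=0,\dots,m$, create a copy $H_i$ of $H(L,\epsilon)$ and a node $z_i$ with edges of probability 1 to $s_i$ nodes of $H_i$. Here $s_0$ is the least integer with $\pi(s_0)\ge\delta-\eta$. For $i\ge1$, $s_i$ is the least integer with $\pi(s_i)\ge q$. By Lemma 3.1(b), these probabilities exceed their targets by at most $7\epsilon$.

Represent each element by $\epsilon^{-15}$ *leaves*, and let $K$ be the total number of leaves. Join every node of $H_i$ to every leaf of an element of $A_i$ by an edge of probability $\epsilon^6$. Since $1/\epsilon=O_\ell(N^4)$, the network has size $O_\ell(N^{O(1)})$, with an absolute exponent.

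*Influence follows coverage.* Let $S$ contain at most $B$ leaves. Let $Y$ be the fraction of the universe covered by those $A_i$, $0\le i\le m$, whose gadgets ignite.

With probability at least $1-\epsilon$, every gadget that does not ignite has fewer than $\xi$ reached nodes. Condition on such an outcome in the gadgets.

- A leaf of a covered element is missed with probability at most $e^{-\epsilon^6\Lambda}\le\epsilon^2$.
- An unseeded leaf of an uncovered element is reached with probability at most $(m+1)\xi\epsilon^6\le\epsilon^2$.

By Markov's inequality, at most $\epsilon K$ leaves behave in either way, except with probability $\epsilon$. The seeded leaves and the non-leaf nodes together number at most $\epsilon K$. Therefore
$$\Pr\big[\,|I(S)-YK|>2\epsilon K\,\big]\le2\epsilon. \tag{3.2}$$

*The optimum is large.* Seed $z_0$ and the nodes $z_i$ of a cover. The gadgets ignite independently, so
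$$\Pr[Y=1]\ge(\delta-\eta)+(1-\delta)q^\ell=\delta+\eta.$$
By (3.2), $\mathrm{OPT}\ge(1-2\epsilon)K$.

*A good seed set contains $\ell$ good sets.* Let $|S|\le B$, and call an index $i\ge1$ *chosen* if $z_i\in S$. Let $y$ be the largest fraction of the universe covered by at most $\ell$ chosen sets.

By Lemma 3.1(b), each seed inside a gadget raises its ignition probability by at most $7\epsilon$. So the probability that $H_0$ or some unchosen gadget ignites is at most $\delta-\eta+14\epsilon B$.

Each chosen gadget ignites with probability at most $q+14\epsilon B\le2q$. Hence more than $\ell$ of them ignite with probability at most $(2qB)^{\ell+1}\le\eta/2$.

Outside these two events, $Y\le y$. By (3.2),
$$\Pr[I(S)>(y+2\epsilon)K]\le\delta-\eta/2+16\epsilon B<\delta.$$
Thus $M_\delta(I(S))\le(y+2\epsilon)K$. If $S$ achieves the ratio $1-1/e+\alpha$, then $y\ge1-1/e+\alpha/2$. We can find chosen sets attaining $y$ by trying at most $B^\ell\le2^\ell N$ combinations.

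Finally, the algorithm returns at most $kf(k)n^{o(1)}\le B$ seeds once $N$ exceeds some function of $\ell$. If it returns more than $B$ seeds, we solve the instance by exhaustive search, in time depending only on $\ell$. This contradicts the cited result. ∎

## 4 A Matching Multi-criteria Approximation Algorithm

### 4.1 A greedy algorithm with several potentials

Put $\zeta=(1-\delta)/2$. Let $\epsilon>0$ be a sufficiently small constant depending only on $\delta$, and put $\nu=\epsilon/(3n^2)$.

For a guess $\lambda$ of the optimum, let $t=\lambda/18$, so that our target influence is $3t$. Define the nondecreasing functions
$$u(x)=\frac{\min\{\max\{x-3t,0\},15t\}}{15t},\qquad f_\tau(x)=\tau^{\max\{4-x/t,\,0\}},$$
where $\tau$ ranges over the *grid* $\{2^{-(10/9)^j}:j=0,1,\dots\}$. Both take values in $[0,1]$. Besides $C(S)$ from Section 2.2, we use
$$P(S)=\Pr[I(S)\ge3t],\qquad U(S)=E[u(I(S))],\qquad D(S)=\delta+2\nu-U(S),$$
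$$F_\tau(S)=E[f_\tau(I(S))],\qquad Z_\tau(S)=E[f_\tau(I(S));\ I(S)<3t].$$
Note that $U(S)\le P(S)$. Therefore, as long as $P(S)<\delta+\nu$,
$$D(S)>\nu\qquad\text{and}\qquad Z_\tau(S)\ge\zeta\tau^4. \tag{4.1}$$

A node $v$ may be added if it satisfies one of three rules:

- **(R1)** $C(S+v)-C(S)\ge\epsilon/k$.
- **(R2)** $U(S+v)-U(S)\ge\epsilon D(S)/k$.
- **(R3)** For some grid value $\tau$, both $\tau^4\ge D(S)$ and $F_\tau(S+v)-F_\tau(S)\ge Z_\tau(S)/(2k)$.

```
Algorithm 1  ExactProbGreedy(G, k, δ)
for λ = 1, ..., n do
    S ← ∅
    while P(S) < δ + ν and some v satisfies (R1), (R2) or (R3) do
        S ← S + v
    if P(S) ≥ δ + ν then record S
return the last recorded set
```

To allow for sampling error, we say that a rule holds *weakly* if it holds with its right-hand sides halved.

**Lemma 4.1.** *For a fixed $\lambda$, suppose that each node is added when $P(S)<\delta+\nu$, and satisfies a rule weakly. Then $O(k\log n)$ nodes are added.*

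*Proof.* Rule (R1) is used at most $2k/\epsilon$ times. Each use of (R2) multiplies the nonincreasing quantity $D$ by at most $1-\epsilon/(2k)$. By (4.1), this happens $O(k\log n)$ times.

Now consider a use of (R3) with a given $\tau$, so that $D\le2\tau^4$. For all $x$,
$$f_\tau(x)\ge\mathbf 1[x\ge4t]\ge2u(x)-\mathbf 1[x\ge3t].$$
Hence $F_\tau\ge2U-P\ge\delta+\nu-2D$. The quantity $\Gamma=F_\tau-\delta-\nu+5\tau^4$ is therefore at least $\tau^4$ at this moment. It never decreases and never exceeds 6.

Also $Z_\tau\ge F_\tau-P\ge\Gamma-5\tau^4$, which with (4.1) gives $Z_\tau\ge\zeta\Gamma/6$. So this step multiplies $\Gamma$ by at least $1+\zeta/(24k)$, and $\tau$ is used $O(k\log(1/\tau))$ times.

Only values with $\tau^4>\nu/2$ are used. Their logarithms form a geometric sequence, so $\sum_\tau\log(1/\tau)=O(\log n)$. ∎

### 4.2 Transferring a cascade to other outcomes

Fix seed sets $S$ and $S^*$, and write $R=R(S)$ and $S^+=S\cup S^*$. Define
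$$h(A)=\Pr[I_A(S^*)\ge7t],$$
which is nonincreasing in $A$. For $\theta\in(0,1]$, define the events
$$\mathcal J=\{|R|<3t,\ I(S+v)\ge4t\text{ for some }v\in S^*\},\qquad \mathcal D_\theta=\{|R|<3t,\ h(R)\ge\theta\}.$$

On $\mathcal J$, a single seed rescues a failing cascade. On $\mathcal D_\theta$, which may be very rare, $S^*$ has chance at least $\theta$ of adding $7t$ nodes. The next lemma makes this chance available from the other failing outcomes too, while keeping $I(S)$ well below $\lambda$.

**Lemma 4.2.** *Suppose that $\Pr[\mathcal D_\theta]>0$. For every nondecreasing $W:2^V\to[0,1]$,*
$$E[W(R);\ |R|<14t,\ I(S^+)\ge7t]\ \ge\ \theta\,E[W(R);\ |R|<3t]-\Pr[\mathcal J\mid\mathcal D_\theta].$$

*Proof.* We add edges to a live-edge graph $\omega$ to obtain a graph $\omega^+$.

First apply Lemma 2.2 to the decreasing event $\mathcal D_\theta$ and the procedure that queries all out-edges of the nodes reached from $S$. Let $A$ be the reached set in the conditioned graph. Then $A\subseteq R_\omega(S)$, and $A$ has the law of $R$ given $\mathcal D_\theta$. Condition on this first stage. The edges of $\omega$ with tail outside $A$ are still independent with their original probabilities.

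Next, in $G-A$, consider the procedure that explores the cascades of the seeds in $S^*\setminus A$ one after another. It stops after the first complete cascade that brings the total to at least $7t$, or when the seeds run out. Apply Lemma 2.2 to this procedure and the increasing event $\{I_A(S^*)\ge7t\}$, which has probability at least $\theta$.

Let $\omega^+$ equal the resulting conditioned graph on $G-A$, and equal $\omega$ elsewhere. Let $X$ be the set explored in this second stage. Then $\omega^+\supseteq\omega$ and $I_{\omega^+}(S^+)\ge|X|\ge7t$.

Given the first stage, $\omega^+$ has the law of $\omega$ conditioned on an event of probability at least $\theta$. Averaging over the first stage, every function $\Psi\ge0$ satisfies
$$E[\Psi(\omega)]\ge\theta\,E[\Psi(\omega^+)]. \tag{4.2}$$

No edge of $\omega^+$ leaves $R_\omega(S)\cup X$. Indeed, edges with tail in $X$ end in $X\cup A$, and all other edges have the same state as in $\omega$. Hence
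$$I_{\omega^+}(S)\le I_\omega(S)+|X|.$$
Moreover, $|X|<11t$ unless the last seed alone reaches at least $4t$ nodes in $G-A$. Given the first stage, this has probability at most $\Pr[\mathcal J\mid R=A]/\theta$. So $\Pr[|X|\ge11t]\le\Pr[\mathcal J\mid\mathcal D_\theta]/\theta$.

Now take $\Psi=W(R)\,\mathbf 1[|R|<14t,\ I(S^+)\ge7t]$. If $I_\omega(S)<3t$ and $|X|<11t$, then $\Psi(\omega^+)\ge W(R_\omega(S))$. The lemma follows from (4.2). ∎

### 4.3 The greedy algorithm cannot get stuck

**Lemma 4.3.** *Suppose that $|S^*|\le k$ and $\Pr[I(S^*)\ge\lambda]\ge\delta$. If $P(S)<\delta+\nu$, then some node satisfies one of the rules.*

*Proof.* Suppose that no node does, and write $D=D(S)$ and $U=U(S)$. We show that $P(S)>\delta+2\nu$, which is a contradiction.

*Step 1: $8\nu\le D\le2\epsilon$.* The value $u(x)$ is a nondecreasing, $\frac65$-Lipschitz function of $\min\{x,\lambda\}/\lambda$. Since (R1) fails, (2.1) gives
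$$U\ge U(S^+)-\tfrac65\epsilon\ge\delta-\tfrac65\epsilon.$$
Thus $D\le2\epsilon$ and $U\ge\delta/2$.

We have $u(I(S))=0$ with probability at least $\zeta$, so the variance of $u(I(S))$ is at least $\zeta\delta^2/4$. Since (R2) fails, Lemma 2.1 gives $\epsilon D>\zeta\delta^2/(4n^2)$. For small $\epsilon$, this implies $D\ge8\nu$.

*Step 2: the missing probability needs cooperation.* Let
$$\Sigma=\sum_{v\in S^*}[u(I(S+v))-u(I(S))].$$
Since (R2) fails, $E[\Sigma]\le\epsilon D$. On $\mathcal J$ we have $\Sigma\ge1/15$, so $\Pr[\mathcal J]\le15\epsilon D$.

When $|R|\ge3t$, submodularity of $I$ and concavity of $u$ on $[3t,\infty)$ give $u(I(S^+))\le u(|R|)+\Sigma$. Hence $\Pr[|R|\ge3t,\ I(S^+)\ge18t]\le U+\epsilon D$. It follows that
$$\Pr[|R|<3t,\ I(S^+)\ge18t,\ \text{not }\mathcal J]\ \ge\ \delta-U-16\epsilon D\ \ge\ D/2. \tag{4.3}$$

Given $R$ with $|R|<3t$, add the seeds of $S^*$ one at a time until they have added at least $7t$ nodes. This happens with probability $h(R)$. Let $R'$ be the whole reached set at that moment. On the event in (4.3), we have $|R'|<11t$, so the remaining seeds must add more than $7t$ nodes. This has conditional probability at most $h(R')\le h(R)$. Therefore
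$$\int_0^1 2\theta\Pr[\mathcal D_\theta]\,d\theta=E[h(R)^2;\ |R|<3t]\ge D/2.$$
Since $\int_0^1 2\theta^{-0.9}\,d\theta=20$, some $\theta\in(0,1]$ satisfies $\Pr[\mathcal D_\theta]\ge D/(50\theta^{1.9})$. Fix this $\theta$. Then
$$\theta\ge(D/50)^{10/19},\qquad \Pr[\mathcal J]\le750\epsilon\theta^{1.9},\qquad \Pr[\mathcal J\mid\mathcal D_\theta]\le750\epsilon\theta^{1.9}. \tag{4.4}$$

*Step 3: cooperation is unlikely from many outcomes.* Let $\tau$ be the largest grid value with $\tau^4\le\theta/20$. Then $\tau\ne1/2$, and the preceding grid value is $\tau^{9/10}$. Hence
$$\tau^4>(\theta/20)^{10/9},\qquad \tau^3\ge\theta^{5/6}/20. \tag{4.5}$$
By (4.4), $\tau^4=\Omega(D^{100/171})$ with an absolute constant. So $\tau^4\ge D$ for small $\epsilon$. Since (R3) fails, its second condition fails for this $\tau$ and every node.

For $|A|<3t$, put
$$\mu(A)=\sum_{v\in S^*}\Big(E\big[\tau^{-\min\{I_A(\{v\}),\,4t-|A|\}/t}\big]-1\Big).$$
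This is nonnegative and nonincreasing in $A$, and
$$E[f_\tau(|R|)\,\mu(R);\ |R|<3t]\le\sum_{v\in S^*}[F_\tau(S+v)-F_\tau(S)]\le Z_\tau(S)/2.$$
Call $A$ *quiet* if $|A|<3t$ and $\mu(A)\le1$. Define
$$W(A)=\begin{cases}1&\text{if }|A|\ge3t,\\ f_\tau(|A|)/\tau&\text{if }A\text{ is quiet},\\ 0&\text{otherwise.}\end{cases}$$
Since $f_\tau(3t)=\tau$ and $\mu$ is nonincreasing, $W$ is nondecreasing with values in $[0,1]$.

Put $z=Z_\tau(S)/\tau$, so that $z\ge\zeta\tau^3$ by (4.1). Markov's inequality gives
$$z/2\le E[W(R);\ |R|<3t]\le z. \tag{4.6}$$

Condition on a quiet $R$, and add the seeds of $S^*$ one at a time. Given the past, the number $\Delta_v$ of nodes added by $v$ is stochastically dominated by $I_R(\{v\})$. Consequently,
$$E\Big[\prod_{v\in S^*}\tau^{-\min\{\Delta_v,\,4t-|R|\}/t}\ \Big|\ R\Big]\le e^{\mu(R)}\le e.$$
If $\mathcal J$ does not occur, no $\Delta_v$ is truncated. If also $I(S^+)\ge7t$, the $\Delta_v$ sum to more than $4t$. So, for quiet $R$,
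$$\Pr[I(S^+)\ge7t,\ \text{not }\mathcal J\mid R]\le e\tau^4\le\theta/4. \tag{4.7}$$

*Step 4: intermediate cascades supply the missing probability.* Let $w=\Pr[3t\le|R|<14t]$. By (4.6) and (4.7), the left side of Lemma 4.2 is at most $w+\Pr[\mathcal J]+\theta z/4$. Its right side is at least $\theta z/2-\Pr[\mathcal J\mid\mathcal D_\theta]$. Using (4.4) and (4.5), for small $\epsilon$,
$$w\ \ge\ \frac{\zeta\theta^{11/6}}{80}-1500\epsilon\theta^{1.9}\ \ge\ \frac{\zeta\theta^{11/6}}{100}\ \ge\ \frac{\zeta}{100}\Big(\frac D{50}\Big)^{55/57}\ \ge\ 4D.$$
The last inequality uses $D\le2\epsilon$.

On $[3t,14t)$ we have $u\le11/15$. Therefore
$$P(S)\ge U+\tfrac4{15}w>U+D=\delta+2\nu.\qquad∎$$

**Theorem 4.1.** *For every fixed rational $\delta\in(0,1)$, MaxProbInf in the IC model with unit costs has a randomized polynomial-time $(O(\log n),\,1/6)$-approximation. The constant in the budget depends only on $\delta$.*

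*Proof.* Run Algorithm 1 with estimates from fresh live-edge samples in every iteration, using only grid values with $\tau^4\ge\nu/2$. If the estimate of $P(S)$ is at least $\delta+\nu/2$, record $S$ and move to the next guess. Otherwise, test the rules by comparing each estimated left side with $3/4$ of the estimated right side. Abandon a guess if $S$ would exceed the bound of Lemma 4.1, and return $\varnothing$ if nothing is recorded.

By (4.1), all right sides are $\Omega(n^{-3})$ when $P(S)<\delta+\nu$. There are $O(n^2)$ iterations in total. By Hoeffding's inequality, $O(n^6\log n)$ samples per iteration ensure that, with probability at least $2/3$, the following hold throughout:

- Every recorded set has $P(S)\ge\delta$.
- Whenever the rules are tested, $P(S)<\delta+\nu$.
- Every node that passes a test satisfies a rule weakly, and every node that satisfies a rule passes.

On this event, no guess is abandoned, by Lemma 4.1. By Lemma 4.3, a set is recorded for $\lambda=\mathrm{OPT}$. The returned set was therefore recorded for some $\lambda\ge\mathrm{OPT}$. It has $O(k\log n)$ nodes and satisfies $\Pr[I(S)\ge\lambda/6]\ge\delta$. ∎

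## 5 Conclusion

For fixed $\delta$ and unit costs, the probability relaxation in [11] can be removed. Under the stated assumptions, the other two relaxations are then necessary. The least budget factor that permits a constant approximation in polynomial time is $\Theta(\log n)$. For every budget factor from a sufficiently large multiple of $\log n$ up to $n^{o(1)}$, the best ratio lies between $1/6$ and $1-1/e$.

We have not determined the exact constants in either statement. Our algorithm is meant to show that the lower bounds have the right order: its running time and its budget constant are far larger than those in [11]. The main open question is whether $1-1/e$ can be attained at the exact probability with $O(k\log n)$ seeds.

## A Proof of Lemma 2.1

*Proof.* Let $d_e\in[0,1]$ be the change in $g(I(S))$ when edge $e$ is switched from absent to present. This variable depends only on the other edges. The Efron–Stein inequality [2, Theorem 3.1] gives
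$$\mathrm{Var}[g(I(S))]\le\sum_e p_e(1-p_e)E[d_e^2]\le\sum_e E[d_e;\ e\text{ is absent}].$$
Adding an edge with head $v$ gains no more than seeding $v$. So each term on the right is at most $\max_vE[g(I(S+v))-g(I(S))]$. There are fewer than $n^2$ terms. ∎

## B Proof of Lemma 2.2

*Proof.* Take independent uniform variables $Y_e\in[0,1]$, and put $e\in\omega$ if $Y_e\le p_e$. Run the procedure, and answer a query to $e$ with "present" if
$$Y_e\le\tilde p_e:=\Pr[e\text{ is present}\mid\mathcal A,\ \text{previous answers}].$$
Let $\tilde\omega$ follow these answers on the queried edges and follow $\omega$ elsewhere.

The answers have the law of the procedure's answers conditioned on $\mathcal A$. They determine $\mathcal A$, so the conditioning does not affect the unqueried edges. The variables $Y_e$ of those edges have not been examined, and remain independent and uniform. This proves parts 1 and 3.

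If $\mathcal A$ is increasing, then, given the previous answers, it is at least as likely with $e$ present as with $e$ absent. Bayes' rule gives $\tilde p_e\ge p_e$, so $\tilde\omega\supseteq\omega$. The decreasing case is symmetric. ∎
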